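\documentclass[11pt,draftcls,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{bm}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathrsfs}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\Eo}{\mathbb{E}_{\theta_0}}
\newcommand{\Po}{\mathbb{P}_{\theta_0}}
\newcommand{\cen}{\mathrm{cen}}

\title{A Short Proof of the Fundamental Limit in Decentralized Decision-Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When agents solve a classification problem by talking only to their neighbors, the observations of distant agents reach them late. Carpentiero, Scala, Matta, and Sayed recently showed that this lag multiplies the best attainable error probability by a constant that does not fade with time, and they computed the constant from the graph distances and the moment generating functions of the log likelihood ratios. Their proof rests on an Edgeworth expansion and on a bivariate large deviation principle. We give a short, self-contained proof that needs neither. For a pair of hypotheses, we study the Bayes risk as a function of the cost of an error. This risk is an absolutely convergent Fourier integral, whose asymptotics follow from one application of dominated convergence, and the error probability lies between two of its difference quotients. For several hypotheses, the inequality between the arithmetic and geometric means shows that simultaneous errors are negligible. We recover the exact asymptotics of the pairwise and total error probabilities, the loss, and the learning delay. Two of the original assumptions turn out to be unnecessary: finiteness of the moment generating functions on the whole real line, and polynomial decay of the characteristic functions.
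\end{abstract}

\begin{IEEEkeywords}
Social learning, Bayes risk, error probability, exact asymptotics.
\end{IEEEkeywords}

\section{Introduction and Related Work}
In \emph{decentralized decision-making}, or \emph{social learning}, each node of a graph observes a private data stream, exchanges messages with its neighbors, and must choose one of finitely many hypotheses~\cite{Book,Lalitha,Nedic}. With independent observations, suitable strategies make the error probability of every agent decay at the same exponential rate as that of the centralized maximum a posteriori probability (MAP) classifier~\cite{Book}. Any cost of decentralization must therefore lie in the factor that multiplies the exponential.

For particular strategies and binary problems, this factor was bounded from above in~\cite{HuangWang} and evaluated exactly, for Gaussian data, in~\cite{Scala}. Carpentiero, Scala, Matta, and Sayed~\cite{CSMS} then determined it for the \emph{best} decentralized strategy, with any finite number of hypotheses. Their main result~\cite[Thms.~1 and~2, Cor.~1]{CSMS} gives the exact asymptotics of the optimal decentralized and centralized error probabilities, and hence the limit of their ratio. Its proof has to overcome two difficulties.

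The first is to evaluate the probability that one given wrong hypothesis looks at least as credible as the true one. This is a problem of Bahadur-Rao type~\cite{BahadurRao}. In~\cite[App.~A]{CSMS} it is solved by exponential tilting, an Edgeworth expansion for non-identically distributed summands, and a term-by-term analysis of the resulting integrals. Quoting a general theorem would only move this work elsewhere. The textbook proof of the Bahadur-Rao theorem also relies on a refinement of the central limit theorem~\cite[Thm.~3.7.4]{DemboZeitouni}, and the extension in~\cite{Chaganty} relies on local limit theorems.

The second difficulty is to show that the pairwise errors add up, that is, that two wrong hypotheses rarely beat the true one together. Less is needed to find the error exponent~\cite{LeangJohnson}, or to find the error probability up to a constant factor, as has been done even for quantum states~\cite{ChengLiu}. Here, however, the constant is the object of interest. In~\cite[App.~B]{CSMS} this step uses the bivariate G\"artner-Ellis theorem, strict convexity of a bivariate log moment generating function, and a case analysis of the minimizer of the rate function.

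In this work we remove both sets of tools by means of two observations.
\begin{itemize}
\item \emph{The Bayes risk is easier to evaluate than the error probability.} The indicator of an error has a transform that decays like $1/z$, which is not integrable. For the Bayes risk, the transform decays like $1/z^2$. A single elementary bound then dominates the inversion integral on the whole line, and there are no remainder terms to estimate. The error probability is recovered by varying the cost of an error.
\item \emph{Simultaneous errors need only an upper bound.} The geometric mean of the two optimal pairwise Chernoff majorants already decays strictly faster than the total error probability.
\end{itemize}
Besides basic calculus and integration theory, the proof uses only the Fourier inversion formula and elementary properties of characteristic functions, which are stated in Appendix~\ref{app:risk}. No result of~\cite{CSMS} and no probabilistic limit theorem is invoked.

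The model and the asymptotic formulas are due to~\cite{CSMS}. So are the use of Bonferroni's inequality and the observation that two log likelihood ratios cannot be proportional, for which we give a shorter argument. The analytic devices also have precedents. Zhou and Li~\cite{ZhouLi} write the Bayes error as the tilted expectation of a two-sided exponential and estimate it up to constants. The transform of that function is familiar in option pricing~\cite{Lewis}, and the same kernel $1/(z(1+z))$ is applied to log likelihood ratios in the saddle-point method of~\cite{Alghamdi} for differential privacy. Integrating once to gain a power of $z$, and differencing at the end, is a classical step in proofs of the prime number theorem~\cite[Chap.~II]{Ingham}. Rescaling an inversion integral is the usual route to local limit theorems~\cite[Chap.~XV]{Feller}. Our contribution is to combine these devices into a short proof of the full result under fewer assumptions.

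Sec.~\ref{sec:basic} describes the model. Sec.~\ref{sec:perf} derives the main results from two lemmas, which are proved in Appendices~\ref{app:risk} and~\ref{app:joint}. Sec.~\ref{sec:example} treats a standard problem that the original assumptions exclude.

\section{Basic Quantities and Notation}
\label{sec:basic}
We keep the notation of~\cite{CSMS} so that the statements can be compared directly. Random quantities are in bold, and $\iota=\sqrt{-1}$.

\subsection{Inference Problem}
The hypotheses form a finite set $\Theta$, with $|\Theta|\geq 2$ and prior probabilities $\pi(\theta)>0$. At time $t\in\mathbb{N}$, agent $j\in\{1,\ldots,K\}$ observes $\bm{x}_{j,t}\in\mathbb{R}^{n_j}$. Under hypothesis $\theta_0$, all observations are independent and $\bm{x}_{j,t}$ has probability density function (pdf) $\ell_j(\cdot|\theta_0)$. We write $\Po$ and $\Eo$ for the corresponding probability and expectation. The pdfs of each agent have a common support, meaning that the set where $\ell_j(\cdot|\theta)>0$ does not depend on $\theta$. For $\theta\neq\theta_0$, the local and global log likelihood ratios (LLRs) are
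\begin{equation}
\bm{\lambda}_{j,t}(\theta_0,\theta)\triangleq\ln\frac{\ell_j(\bm{x}_{j,t}|\theta_0)}{\ell_j(\bm{x}_{j,t}|\theta)},
\qquad
\bm{\lambda}_{t}(\theta_0,\theta)\triangleq\sum_{j=1}^K\bm{\lambda}_{j,t}(\theta_0,\theta).
\end{equation}
Let $\mathcal{J}(\theta_0,\theta)$ be the set of agents whose observations have different distributions under $\theta_0$ and $\theta$. The LLRs of the other agents vanish almost surely.

\begin{assumption}[\textbf{Likelihoods}]
\label{as:like}
For $\theta\neq\theta_0$ and $j\in\mathcal{J}(\theta_0,\theta)$, the variable $\bm{\lambda}_{j,t}(\theta_0,\theta)$ has a pdf under $\theta_0$.\hfill$\square$
\end{assumption}

\begin{assumption}[\textbf{Identifiability}]
\label{as:ident}
The set $\mathcal{J}(\theta_0,\theta)$ is nonempty whenever $\theta\neq\theta_0$.\hfill$\square$
\end{assumption}

By independence, the global LLR then has a pdf too. The local and global log moment generating functions (LMGFs) are
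\begin{equation}
\Lambda_j(s;\theta_0,\theta)\triangleq\ln\Eo\, e^{s\bm{\lambda}_{j,t}(\theta_0,\theta)},
\qquad
\Lambda(s;\theta_0,\theta)\triangleq\ln\Eo\, e^{s\bm{\lambda}_{t}(\theta_0,\theta)}=\sum_{j=1}^K\Lambda_j(s;\theta_0,\theta).
\end{equation}
We need them only for $s\in[-1,0]$, where they are automatically finite. Indeed, every LLR $\bm{\lambda}$ satisfies $\Eo\, e^{-\bm{\lambda}}=1$, and $e^{s\bm{\lambda}}\leq 1+e^{-\bm{\lambda}}$ on that interval. Each LMGF is thus continuous on $[-1,0]$, zero at both endpoints, and smooth in the interior. If $\bm{\lambda}$ has pdf $f$, the first two derivatives of its LMGF at $s\in(-1,0)$ are the mean and the variance of the \emph{tilted pdf}
\begin{equation}
y\mapsto \frac{e^{sy}f(y)}{\Eo\, e^{s\bm{\lambda}}}.
\label{eq:tilt}
\end{equation}
This variance is positive, so the LMGF is strictly convex. Hence, for $-1<s<0$,
\begin{equation}
\Lambda(s;\theta_0,\theta)<0,
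\qquad
\Lambda_j(s;\theta_0,\theta)<0\quad\textnormal{for } j\in\mathcal{J}(\theta_0,\theta),
\label{eq:neg}
\end{equation}
while $\Lambda_j$ is identically zero for the remaining agents.

\subsection{Network Model and Decentralization}
The agents are the vertices of a directed graph with a self-loop at each vertex. A message crosses one edge per time step, and the first hop takes place in the step in which the observation is made.

\begin{definition}[\textbf{Network distances}]
The distance $d_{jk}$ is one less than the smallest positive number of hops leading from $j$ to $k$. In particular, $d_{kk}=0$.\hfill$\square$
\end{definition}

\begin{assumption}[\textbf{Connectivity}]
\label{as:net}
The largest distance $d\triangleq\max_{j,k}d_{jk}$ is finite.\hfill$\square$
\end{assumption}

\begin{definition}[\textbf{Decentralized strategy}]
\label{def:dec}
A strategy is decentralized if the decision of agent $k$ at time $t$ depends on the observations only through
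\begin{equation}
\big\{\bm{x}_{j,\tau}:\ 1\leq j\leq K,\ 1\leq\tau\leq t-d_{jk}\big\}.
\label{eq:data}
\end{equation}
\hfill$\square$
\end{definition}

Assumptions~\ref{as:like}--\ref{as:net} correspond to Assumptions~1, 2, and~4 of~\cite{CSMS}. We do not impose its Assumption~3, which requires the LMGFs to be finite on all of $\mathbb{R}$, or its Assumption~5, which adds polynomial decay of the characteristic functions of the LLRs.

\section{Decentralized Performance}
\label{sec:perf}
Among all decisions based on \eqref{eq:data}, the MAP rule has the smallest error probability. It is governed by the log posterior ratios
\begin{equation}
\bm{\beta}_{k,t}(\theta_0,\theta)\triangleq\ln\frac{\pi(\theta_0)}{\pi(\theta)}+\sum_{j=1}^K\sum_{\tau=1}^{t-d_{jk}}\bm{\lambda}_{j,\tau}(\theta_0,\theta).
\label{eq:beta}
\end{equation}
We always take $t>d$. The variables \eqref{eq:beta} then have pdfs, so ties have probability zero. The centralized MAP classifier is the special case in which all distances vanish, and it needs no separate proofs.

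\subsection{Definition of the relevant quantities}
We write $a_t\simeq b_t$ when $a_t/b_t\to 1$ as $t\to\infty$.

\vspace*{5pt}
\noindent
\emph{Error probabilities.}
The pairwise and total error probabilities of agent $k$ under the MAP rule are
\begin{equation}
p_{k,t}(\theta_0,\theta)\triangleq\Po\big[\bm{\beta}_{k,t}(\theta_0,\theta)\leq 0\big],
\qquad
p_{k,t}\triangleq\sum_{\theta_0\in\Theta}\pi(\theta_0)\,\Po\Big[\min_{\theta\neq\theta_0}\bm{\beta}_{k,t}(\theta_0,\theta)\leq 0\Big].
\end{equation}
Their centralized versions are $p_t^{\cen}(\theta_0,\theta)$ and $p_t^{\cen}$.

\vspace*{5pt}
\noindent
\emph{Error exponents.}
By strict convexity and \eqref{eq:neg}, $\Lambda(\cdot;\theta_0,\theta)$ has a unique minimizer $s(\theta_0,\theta)\in(-1,0)$, at which its derivative vanishes. We abbreviate this minimizer to $s_0$ when the pair is clear. The Chernoff information~\cite{Chernoff} of the pair is
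\begin{equation}
\mathcal{E}(\theta_0,\theta)\triangleq-\Lambda(s_0;\theta_0,\theta)>0.
\end{equation}
Its smallest value over ordered pairs of distinct hypotheses is $\mathcal{E}^\star$, and $\mathcal{S}^\star$ is the set of pairs that attain it.

\vspace*{5pt}
\noindent
\emph{Variance, prior, and network corrections.}
We set
\begin{equation}
\sigma(\theta_0,\theta)\triangleq |s_0|\sqrt{\Lambda''(s_0;\theta_0,\theta)},
\qquad
\eta_\pi(\theta_0,\theta)\triangleq\left(\frac{\pi(\theta)}{\pi(\theta_0)}\right)^{|s_0|},
\end{equation}
and
\begin{equation}
\mathscr{L}_k(\theta_0,\theta)\triangleq\exp\Bigg(-\sum_{j=1}^K d_{jk}\,\Lambda_j(s_0;\theta_0,\theta)\Bigg).
\label{eq:pairloss}
\end{equation}

\vspace*{5pt}
\noindent
\emph{Pairwise approximations.}
Finally, let
\begin{equation}
\mathscr{P}_t^{\cen}(\theta_0,\theta)\triangleq\frac{\eta_\pi(\theta_0,\theta)\,e^{-t\,\mathcal{E}(\theta_0,\theta)}}{\sigma(\theta_0,\theta)\sqrt{2\pi t}},
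\qquad
\mathscr{P}_{k,t}(\theta_0,\theta)\triangleq\mathscr{P}_t^{\cen}(\theta_0,\theta)\,\mathscr{L}_k(\theta_0,\theta).
\label{eq:approx}
\end{equation}
By \eqref{eq:beta} and independence, the second quantity is a rescaled Chernoff bound:
\begin{equation}
\mathscr{P}_{k,t}(\theta_0,\theta)=\frac{\Eo\, e^{s_0\bm{\beta}_{k,t}(\theta_0,\theta)}}{\sigma(\theta_0,\theta)\sqrt{2\pi t}}.
\label{eq:chernoffform}
\end{equation}

\subsection{Main results}

\begin{theorem}[\textbf{Pairwise error probabilities}]
\label{th:pair}
Under Assumptions~\ref{as:like}--\ref{as:net}, for every agent $k$ and all $\theta\neq\theta_0$,
\begin{equation}
p_t^{\cen}(\theta_0,\theta)\simeq\mathscr{P}_t^{\cen}(\theta_0,\theta),
\qquad
p_{k,t}(\theta_0,\theta)\simeq\mathscr{P}_{k,t}(\theta_0,\theta),
\qquad
\mathscr{L}_k(\theta_0,\theta)\geq 1.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The inequality follows from \eqref{eq:neg}. For $c>0$, define\footnote{The quantity $\pi(\theta_0)R_t(c)$ is the smallest risk of a test between $\theta_0$ and $\theta$ based on \eqref{eq:data}, when errors under the two hypotheses have weights $c\,\pi(\theta_0)$ and $\pi(\theta)$. This interpretation is not used in the proof.}
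\begin{equation}
R_t(c)\triangleq\Eo\min\big\{c,\,e^{-\bm{\beta}_{k,t}(\theta_0,\theta)}\big\}.
\label{eq:risk}
\end{equation}
Lemma~\ref{lem:risk} in Appendix~\ref{app:risk} shows that $R_t(c)/\mathscr{P}_{k,t}(\theta_0,\theta)\to c^{1+s_0}/(1+s_0)$. For $0<\epsilon<1$ and $r>0$, the indicator of $r\geq 1$ satisfies
\begin{equation}
\frac{\min\{1+\epsilon,r\}-\min\{1,r\}}{\epsilon}
\leq\mathbb{I}_{r\geq 1}\leq
\frac{\min\{1,r\}-\min\{1-\epsilon,r\}}{\epsilon}.
\end{equation}
Substitute $r=e^{-\bm{\beta}_{k,t}(\theta_0,\theta)}$, take expectations, and apply the lemma with $c=1$ and $c=1\pm\epsilon$. The lower and upper limits of $p_{k,t}(\theta_0,\theta)/\mathscr{P}_{k,t}(\theta_0,\theta)$ then lie between
\begin{equation}
\frac{(1+\epsilon)^{1+s_0}-1}{(1+s_0)\,\epsilon}
\qquad\textnormal{and}\qquad
\frac{1-(1-\epsilon)^{1+s_0}}{(1+s_0)\,\epsilon}.
\end{equation}
Both bounds tend to $1$ as $\epsilon\to 0$.
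\end{IEEEproof}

\begin{theorem}[\textbf{Total error probabilities}]
\label{th:total}
Under Assumptions~\ref{as:like}--\ref{as:net}, for every agent $k$,
\begin{align}
p_t^{\cen}&\simeq\mathscr{P}_t^{\cen}\triangleq\sum_{\theta_0\in\Theta}\pi(\theta_0)\sum_{\theta\neq\theta_0}\mathscr{P}_t^{\cen}(\theta_0,\theta),
\\
p_{k,t}&\simeq\mathscr{P}_{k,t}\triangleq\sum_{\theta_0\in\Theta}\pi(\theta_0)\sum_{\theta\neq\theta_0}\mathscr{P}_{k,t}(\theta_0,\theta).
\label{eq:total}
\end{align}
\end{theorem}
\begin{IEEEproof}
Fix $\theta_0$, and let $\bm{\nu}$ count the hypotheses $\theta\neq\theta_0$ with $\bm{\beta}_{k,t}(\theta_0,\theta)\leq 0$. Since $\bm{\nu}$ is a nonnegative integer,
\begin{equation}
0\leq\bm{\nu}-\mathbb{I}_{\bm{\nu}\geq 1}\leq\binom{\bm{\nu}}{2}.
\end{equation}
The expectation of the right-hand side is a finite sum of the joint probabilities bounded in Lemma~\ref{lem:joint} of Appendix~\ref{app:joint}. Taking expectations and averaging over $\theta_0$, we obtain constants $C<\infty$ and $0<\rho<e^{-\mathcal{E}^\star}$ such that
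\begin{equation}
0\leq\sum_{\theta_0\in\Theta}\pi(\theta_0)\sum_{\theta\neq\theta_0}p_{k,t}(\theta_0,\theta)-p_{k,t}\leq C\rho^t.
\end{equation}
By Theorem~\ref{th:pair}, the double sum is asymptotically equivalent to $\mathscr{P}_{k,t}$. The latter is at least a positive constant times $e^{-t\,\mathcal{E}^\star}/\sqrt{t}$, so $C\rho^t/\mathscr{P}_{k,t}\to 0$.
\end{IEEEproof}

\begin{corollary}[\textbf{Fundamental limit}]
\label{cor:loss}
Under Assumptions~\ref{as:like}--\ref{as:net},
\begin{equation}
\mathscr{L}_k\triangleq\lim_{t\to\infty}\frac{p_{k,t}}{p_t^{\cen}}=\sum_{(\theta_0,\theta)\in\mathcal{S}^\star}\omega(\theta_0,\theta)\,\mathscr{L}_k(\theta_0,\theta),
\label{eq:loss}
\end{equation}
where
\begin{equation}
\omega(\theta_0,\theta)\triangleq
\frac{\pi(\theta_0)\,\eta_\pi(\theta_0,\theta)/\sigma(\theta_0,\theta)}
{\sum_{(\theta_0',\theta')\in\mathcal{S}^\star}\pi(\theta_0')\,\eta_\pi(\theta_0',\theta')/\sigma(\theta_0',\theta')}.
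\end{equation}
If $q_{k,t}$ is the error probability of agent $k$ under any decentralized strategy, then $\liminf_{t\to\infty} q_{k,t}/p_t^{\cen}\geq\mathscr{L}_k$.
\end{corollary}
\begin{IEEEproof}
By \eqref{eq:approx} and \eqref{eq:total},
\begin{equation}
p_{k,t}\simeq\mathscr{P}_{k,t}\simeq\frac{e^{-t\,\mathcal{E}^\star}}{\sqrt{2\pi t}}
\sum_{(\theta_0,\theta)\in\mathcal{S}^\star}\frac{\pi(\theta_0)\,\eta_\pi(\theta_0,\theta)}{\sigma(\theta_0,\theta)}\,\mathscr{L}_k(\theta_0,\theta).
\label{eq:leading}
\end{equation}
The same formula holds for $p_t^{\cen}$ with each $\mathscr{L}_k(\theta_0,\theta)$ replaced by $1$, and division gives \eqref{eq:loss}. The last claim holds because $q_{k,t}\geq p_{k,t}$.
\end{IEEEproof}

By \eqref{eq:neg} and \eqref{eq:pairloss}, $\mathscr{L}_k>1$ exactly when some agent $j$ with $d_{jk}>0$ can distinguish a pair in $\mathcal{S}^\star$. As in~\cite[Cor.~2]{CSMS}, the loss can also be read as a shift in time.

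\begin{corollary}[\textbf{Learning delay}]
Let Assumptions~\ref{as:like}--\ref{as:net} hold, and set $T_k\triangleq(\ln\mathscr{L}_k)/\mathcal{E}^\star$. For every fixed real $T$,
\begin{equation}
\lim_{t\to\infty}\frac{p_{k,t+T}}{p_t^{\cen}}=e^{(T_k-T)\,\mathcal{E}^\star},
\end{equation}
where $p_{k,t+T}$ stands for $\mathscr{P}_{k,t+T}$ if $T$ is not an integer. In particular, the limit is $1$ for $T=T_k$.
\end{corollary}
\begin{IEEEproof}
Equation \eqref{eq:leading} gives $p_{k,t+T}/p_{k,t}\to e^{-T\mathcal{E}^\star}$. Multiply this limit by \eqref{eq:loss}.
\end{IEEEproof}

\section{Illustrative Example}
\label{sec:example}
Suppose that all agents observe exponential waiting times whose rate is $1$ or $2$. Thus $\Theta=\{1,2\}$ and $\ell_j(x|\theta)=\theta e^{-\theta x}$ for $x>0$. The LLR $\bm{\lambda}_{j,t}(1,2)=\bm{x}_{j,t}-\ln 2$ has a pdf under both hypotheses, and
\begin{equation}
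\Lambda_j(s;1,2)=-s\ln 2-\ln(1-s),\qquad s<1.
\label{eq:exLMGF}
\end{equation}
This LMGF is infinite for $s\geq 1$, so the problem violates Assumption~3 of~\cite{CSMS}. Corollary~\ref{cor:loss} still applies. The minimum of \eqref{eq:exLMGF} is attained at $s_0=1-1/\ln 2$ and equals $1-\ln 2+\ln\ln 2$. The reversed pair has the same minimum, because $\Lambda_j(s;2,1)=\Lambda_j(-1-s;1,2)$. For every prior, we conclude that
\begin{equation}
\mathscr{L}_k=\left(\frac{2}{e\ln 2}\right)^{\sum_{j=1}^K d_{jk}},
\qquad
T_k=\frac{1}{K}\sum_{j=1}^K d_{jk}.
\end{equation}
On a directed ring of ten agents, $\sum_j d_{jk}=1+2+\cdots+8=36$, which gives $\mathscr{L}_k\approx 8.6$ and $T_k=3.6$.

\section{Conclusion and Future Work}
We derived the fundamental limit of~\cite{CSMS} from one Fourier integral and one Chernoff bound. The proof also shows where the loss comes from. By Theorem~\ref{th:pair} and \eqref{eq:chernoffform}, each pairwise error probability is asymptotically its Chernoff bound divided by a factor that does not depend on the graph. Each observation of agent $j$ that is still in transit removes one factor $e^{\Lambda_j(s_0;\theta_0,\theta)}$ from that bound.

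Like~\cite{CSMS}, we have assumed that the informative LLRs have pdfs. Discrete observations are a natural next case. The proof of Lemma~\ref{lem:joint} applies to them unchanged. The proof of Lemma~\ref{lem:risk} does not, because the modulus of the characteristic function no longer stays away from $1$ at high frequencies.

\appendices

\section{Exact Asymptotics of the Bayes Risk}
\label{app:risk}
We use two textbook facts.
\begin{itemize}
\item \emph{Fourier inversion}~\cite[Thm.~9.11]{Rudin}. If $h$ is continuous and integrable on $\mathbb{R}$, and $\widehat{h}(u)=\int e^{-\iota uy}h(y)\,dy$ is integrable, then $h(y)=\frac{1}{2\pi}\int e^{\iota uy}\,\widehat{h}(u)\,du$ for every $y$.
\item \emph{Characteristic functions}~\cite[Chap.~XV]{Feller}. The characteristic function $\varphi$ of a pdf with mean zero and finite variance $v$ is continuous and satisfies
\begin{equation}
|\varphi(u)|<1\ \ (u\neq 0),
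\qquad
\lim_{|u|\to\infty}\varphi(u)=0,
\qquad
\varphi(u)=1-\frac{vu^2}{2}+o(u^2)\ \ (u\to 0).
\label{eq:cf}
\end{equation}
\end{itemize}

\begin{lemma}[\textbf{Bayes risk of a pair}]
\label{lem:risk}
Under Assumptions~\ref{as:like}--\ref{as:net}, for every $c>0$ the function \eqref{eq:risk} satisfies
\begin{equation}
R_t(c)\simeq\frac{c^{1+s_0}}{1+s_0}\,\mathscr{P}_{k,t}(\theta_0,\theta).
\end{equation}
\end{lemma}
\begin{IEEEproof}
We omit the arguments $(\theta_0,\theta)$ and write $z=s_0+\iota u$, with $u\in\mathbb{R}$.

\emph{Step 1: An exact formula.}
Since $-1<s_0<0$, the continuous function $h(y)=e^{-s_0y}\min\{c,e^{-y}\}$ is integrable. Splitting the integral at $y=-\ln c$ gives
\begin{equation}
\widehat{h}(u)=\frac{c^{1+z}}{-z}+\frac{c^{1+z}}{1+z}=\frac{c^{1+z}}{-z(1+z)},
\label{eq:kernel}
\end{equation}
so $(1+u^2)\,\widehat{h}(u)$ is bounded. Fourier inversion yields $\min\{c,e^{-y}\}=\frac{1}{2\pi}\int e^{zy}\,\widehat{h}(u)\,du$. Since $|e^{z\bm{\beta}_{k,t}}|=e^{s_0\bm{\beta}_{k,t}}$ has finite mean, Fubini's theorem gives
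\begin{equation}
R_t(c)=\frac{1}{2\pi}\int_{-\infty}^{\infty}\widehat{h}(u)\,\Eo\, e^{z\bm{\beta}_{k,t}}\,du.
\label{eq:exact}
\end{equation}
Let $N=t-d$. By \eqref{eq:beta}, $\bm{\beta}_{k,t}=\bm{\lambda}_1+\cdots+\bm{\lambda}_N+\bm{b}$, where $\bm{b}$ consists of the log prior ratio and $d-d_{jk}$ further LLRs from each agent $j$. These $N+1$ terms are independent, and the law of $\bm{b}$ does not depend on $t$. Therefore
\begin{equation}
\frac{R_t(c)}{\Eo\, e^{s_0\bm{\beta}_{k,t}}}=\frac{1}{2\pi}\int_{-\infty}^{\infty}H(u)\,\varphi(u)^N\,du,
\label{eq:normalized}
\end{equation}
where the functions
\begin{equation}
\varphi(u)\triangleq\frac{\Eo\, e^{z\bm{\lambda}_1}}{\Eo\, e^{s_0\bm{\lambda}_1}},
\qquad
H(u)\triangleq\widehat{h}(u)\,\frac{\Eo\, e^{z\bm{b}}}{\Eo\, e^{s_0\bm{b}}}
\end{equation}
do not depend on $t$. The function $H$ is continuous, and $|H(u)|\leq|\widehat{h}(u)|\leq C/(1+u^2)$ for some constant $C$. The function $\varphi$ is the characteristic function of the tilted pdf \eqref{eq:tilt} of the global LLR at $s_0$. That pdf has mean $\Lambda'(s_0)=0$ and variance $v=\Lambda''(s_0)>0$, so \eqref{eq:cf} holds.

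\emph{Step 2: A bound on the whole line.}
By \eqref{eq:cf}, the function $(1-|\varphi(u)|)(1+u^2)/u^2$ is continuous and positive for $u\neq 0$, tends to $v/2$ at the origin, and tends to $1$ at infinity. It is therefore bounded below by some $\kappa>0$. Put $x=\kappa u^2/(1+u^2)$. Then $|\varphi(u)|\leq 1-x\leq e^{-x}$, so $|\varphi(u)|^N\leq 1/(1+Nx)$, and
\begin{equation}
\big|H(u)\,\varphi(u)^N\big|\leq\frac{C}{1+u^2+\kappa Nu^2}\leq\frac{C}{1+\kappa Nu^2}
\qquad\textnormal{for all } u\in\mathbb{R}.
\label{eq:dom}
\end{equation}

\emph{Step 3: The limit.}
Substitute $u=w/\sqrt{N}$ in \eqref{eq:normalized}. The integrand $H(w/\sqrt{N})\,\varphi(w/\sqrt{N})^N$ converges pointwise to $H(0)\,e^{-vw^2/2}$ by \eqref{eq:cf}, and it is dominated by $C/(1+\kappa w^2)$ by \eqref{eq:dom}. Hence
\begin{equation}
\lim_{t\to\infty}\frac{\sqrt{N}\,R_t(c)}{\Eo\, e^{s_0\bm{\beta}_{k,t}}}
=\frac{H(0)}{\sqrt{2\pi v}}
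=\frac{c^{1+s_0}}{1+s_0}\cdot\frac{1}{|s_0|\sqrt{2\pi v}},
\end{equation}
where the value $H(0)=\widehat{h}(0)$ comes from \eqref{eq:kernel}. Since $N\simeq t$ and $|s_0|\sqrt{v}=\sigma$, the claim follows from \eqref{eq:chernoffform}.
\end{IEEEproof}

\section{Pairs of Wrong Hypotheses}
\label{app:joint}

\begin{lemma}[\textbf{Simultaneous errors}]
\label{lem:joint}
Let Assumptions~\ref{as:like}--\ref{as:net} hold, and let $\theta_0,\theta_1,\theta_2$ be distinct. There are constants $C<\infty$ and $0<\rho<e^{-\mathcal{E}^\star}$ such that, for all $t>d$,
\begin{equation}
\Po\big[\bm{\beta}_{k,t}(\theta_0,\theta_1)\leq 0,\ \bm{\beta}_{k,t}(\theta_0,\theta_2)\leq 0\big]\leq C\rho^t.
\label{eq:joint}
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $i=1,2$, let $s_i=s(\theta_0,\theta_i)$ and $\bm{y}_i=e^{s_i\bm{\lambda}_1(\theta_0,\theta_i)}$, so that $\Eo\,\bm{y}_i=e^{-\mathcal{E}(\theta_0,\theta_i)}\leq e^{-\mathcal{E}^\star}$. Define
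\begin{equation}
\rho_j\triangleq\Eo\exp\left(\frac{s_1\bm{\lambda}_{j,1}(\theta_0,\theta_1)+s_2\bm{\lambda}_{j,1}(\theta_0,\theta_2)}{2}\right),
\qquad
\rho\triangleq\prod_{j=1}^K\rho_j=\Eo\sqrt{\bm{y}_1\bm{y}_2}.
\end{equation}
The inequality between the arithmetic and geometric means gives
\begin{equation}
\rho\leq\frac{\Eo\,\bm{y}_1+\Eo\,\bm{y}_2}{2}\leq e^{-\mathcal{E}^\star},
\label{eq:amgm}
\end{equation}
so the positive numbers $\rho_j$ are finite. Since $s_1,s_2<0$, Markov's inequality and independence bound the probability in \eqref{eq:joint} by
\begin{equation}
\Eo\exp\left(\frac{s_1\bm{\beta}_{k,t}(\theta_0,\theta_1)+s_2\bm{\beta}_{k,t}(\theta_0,\theta_2)}{2}\right)
=\sqrt{\eta_\pi(\theta_0,\theta_1)\,\eta_\pi(\theta_0,\theta_2)}\,\prod_{j=1}^K\rho_j^{\,t-d_{jk}}
=C\rho^t.
\end{equation}

It remains to show that the first inequality in \eqref{eq:amgm} is strict. Otherwise, $\bm{y}_1=\bm{y}_2$ almost surely. Label the two hypotheses so that $a\triangleq s_1/s_2\in(0,1]$. Then $\bm{\lambda}_1(\theta_0,\theta_2)=a\,\bm{\lambda}_1(\theta_0,\theta_1)$ almost surely, and
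\begin{equation}
\Lambda(-a;\theta_0,\theta_1)=\Lambda(-1;\theta_0,\theta_2)=0.
\end{equation}
By \eqref{eq:neg}, this forces $a=1$. The joint likelihoods under $\theta_1$ and $\theta_2$ then agree almost everywhere on their common support, which contradicts Assumption~\ref{as:ident}.
\end{IEEEproof}

\end{document}
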